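# Deconfounding by generative modeling: randomized-trial rates when neither nuisance function can be learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding generative models such as CausalEGM assume that high-dimensional covariates are generated from independent latent blocks, and that only one block, of low dimension $d$, affects both treatment and outcome. This article determines the statistical value of that assumption. Let the generator of the covariates be an unknown member of a class of size $M$. Let the mean outcome given the treatment and the confounding block have smoothness $s>d/2$. Apart from overlap and bounded outcomes, the treatment and outcome mechanisms have no further regularity, so neither is estimable in general. We prove that the worst-case minimax risk for the dose-response function is of order $n^{-1/2}+(\log M)/n$ for binary treatments and $n^{-s/(2s+1)}+(\log M)/n$ for continuous treatments, when $\log M\le n$. The first term is the rate of a randomized trial, and the constants do not depend on the number of covariates. Wald intervals for the average treatment effect are valid when $\log M=o(\sqrt n)$. The threshold $d/2$ cannot be lowered, and the upper bound extends to neural decoders. The generative part of the model is essential: without it, uniformly consistent estimation is impossible even if the encoder is one of two known maps.

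## 1 Introduction

Observational studies in medicine, economics and genomics often record a very large number of covariates. This makes unconfoundedness more credible, but it makes adjustment harder. A randomized trial estimates an average treatment effect at rate $n^{-1/2}$, and a dose-response curve at the rate of a one-dimensional regression. An observational analysis usually has to learn the propensity score or the outcome regression first. Without restrictions on these two nuisance functions, uniformly consistent estimation is impossible (Robins and Ritov, 1997).

Liu, Chen and Wong (2022) proposed a structural remedy, CausalEGM. The covariates $V$ are decoded from independent Gaussian blocks $(Z_0,Z_1,Z_2,Z_3)$. The outcome depends on the treatment and $(Z_0,Z_1)$, and the treatment depends on $(Z_0,Z_2)$. Adjusting for the low-dimensional block $Z_0$ is therefore enough. The hope is that the difficulty of the problem is governed by $Z_0$, however complicated the effects of the other blocks may be.

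The obstacle is that $Z_0$ is unknown. The covariate distribution does not reveal it, because a rotation of the latent space leaves that distribution unchanged. A wrong candidate can mix $Z_1$ with $Z_2$, and adjusting for it then creates collider bias. Nor can one rely on learning both nuisance functions and reading off their common features, since they may be impossible to learn.

In this article we show that the hope is justified, and we find the price of the unknown generator. Each candidate generator supplies a test function for the current nuisance estimates. The test function of the true generator detects the bias of the doubly robust estimator, whatever the nuisance errors are. We train the nuisance estimates until no candidate detects any bias. The two errors may remain large, but they become nearly orthogonal.

### 1.1 Related works

Liu, Chen and Wong (2022, 2024) bound the excess risk of CausalEGM and prove consistency of its fitted components up to a reconstruction slack. Liu and Wong (2025) give a Bayesian version. Similar decompositions appear in Hassanpour and Greiner (2020) and Zhang, Liu and Li (2021); the latter identify the effect provided that the confounding factors are recovered. D'Amour and Franks (2021) and Clivio et al. (2026) study which representations preserve the causal effect. Schulte, Rügamer and Nagler (2025) and Shimizu (2026) justify inference with pre-trained representations by establishing convergence rates for the nuisance functions.

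Doubly robust methods bound the bias by a product of two nuisance errors (Kennedy et al., 2017; Chernozhukov et al., 2018). Hirshberg and Wager (2021) need only the outcome regression to lie in a small class. In the partially linear model, Gu (2026) obtains the optimal remainder for a black-box class: its squared stochastic error plus the product of its two approximation errors. These bounds are uninformative when both functions are unlearnable. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) do allow two inconsistent nuisance estimates, in linear or generalized linear models with dimension proportional to $n$.

Our proofs use several existing ideas. Training a predictor to pass a family of tests comes from the literature on regularity and outcome indistinguishability (Trevisan, Tulsiani and Vadhan, 2009; Dwork et al., 2021). Kim et al. (2022) apply it to reweighting, and Haghtalab, Jordan and Zhao (2023) develop no-regret dynamics for it. Our payoff extends the adversarial Riesz objective of Chernozhukov et al. (2020). Our updates are projected gradient descent and the multiplicative rule of Cesa-Bianchi, Mansour and Stoltz (2007). We also use the randomized telescoping sum of Rhee and Glynn (2015), and one lower bound adapts the random-sign construction of Robins et al. (2009).

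To our knowledge, three contributions are new. 1) A generative model yields a computable witness for the doubly robust bias (Lemma 3.1). 2) This gives minimax rates and valid intervals with an unknown nonlinear representation and two unlearnable nuisance functions (Theorems 3.4–3.6). 3) Restricting the encoder alone does not achieve this (Theorem 4.2).

## 2 Method

### 2.1 Problem Formulation

We observe $2n$ independent copies $O_t=(Y_t,X_t,V_t)$ of an outcome $Y\in[0,1]$, a treatment $X\in\mathscr X$ and covariates $V\in\mathbb R^p$, where $n\ge2$. The treatment is binary ($\mathscr X=\{0,1\}$, $\iota=0$) or continuous ($\mathscr X=[0,1]$, $\iota=1$). Let $\nu$ be the uniform probability measure on $\mathscr X$.

**Assumption 1 (latent blocks).** There is a standard Gaussian vector $Z=(Z_0,Z_1,Z_2,Z_3)$, with $Z_0\in\mathbb R^d$ and $d\ge 1$, such that $X$ has $\nu$-density $\pi(x\mid Z_0,Z_2)$ given $(Z,V)$, and
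$$\mathbb E(Y\mid X,Z,V)=f(X,Z_0,Z_1),\qquad 0\le f\le1 .$$

The function $f(x,Z_0,Z_1)$ is the conditional mean of the potential outcome $Y(x)$. The target is the average dose-response function
$$\mu(x)=\mathbb E f(x,Z_0,Z_1).$$

**Assumption 2 (overlap).** $1/B\le\pi\le B$ for a known $B\ge2$.

**Assumption 3 (smoothness in the confounder).** The partial mean $f_0(x,z_0)=\mathbb E f(x,z_0,Z_1)$ lies in the Hölder ball of known order $s>0$ and radius $L\ge1$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and the highest ones are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For binary treatments this refers to $z_0$ only.

No smoothness is assumed for $\pi$, or for $f$ beyond its partial mean. The dimensions of $Z_1,Z_2,Z_3$ and $V$ are arbitrary.

A *generator* $\Gamma$ is a joint law for $(Z,V)$ with $Z$ standard Gaussian. The main example is $V=G(Z)$ for a decoder $G$. We are given a class $\mathscr G$ of $M$ generators. Infinite classes are treated in Section 4.1.

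**Assumption 4 (generative model).** The law of $(Z,V)$ belongs to $\mathscr G$. Moreover, there are functions $\bar\pi,\bar f$ such that, almost surely,
$$\pi(X\mid Z_0,Z_2)=\bar\pi(X,V),\qquad f(X,Z_0,Z_1)=\bar f(X,V).$$

The second condition holds whenever $(Z_0,Z_1,Z_2)=e(V)$ for some encoder $e$, as in CausalEGM. It implies the usual adjustment formula $\mu(x)=\mathbb E\bar f(x,V)$ for $\nu$-almost every $x$.

Write $\mathscr P(\mathscr G)$ for the laws satisfying Assumptions 1–4. Our upper bounds allow Assumption 4 to fail by the amount
$$\varepsilon=\min_{\Gamma\in\mathscr G}\mathrm{TV}\{\mathrm{law}(Z,V),\Gamma\}+\inf_{\bar\pi,\bar f}\mathbb E\{|\pi-\bar\pi(X,V)|+|f-\bar f(X,V)|\},\tag{1}$$
where $\bar\pi$ takes values in $[1/B,B]$ and $\bar f$ in $[0,1]$.

### 2.2 A Generative Critic for Causal Inference

A *forecast* is a pair $(w,m)$ of functions of $(x,v)$, with values in $[1/B,B]$ and $[0,1]$ respectively. They stand for $1/\pi$ and $f$. For a bounded function $\phi$ on $\mathscr X$, the doubly robust score is
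$$\psi(\phi;w,m;O)=\int\phi(x)m(x,V)\,\nu(dx)+\phi(X)w(X,V)\{Y-m(X,V)\}.$$
Conditioning on $(Z,V)$ shows that its mean is $\int\phi\,(\mu+b_{w,m})\,d\nu$, with bias function
$$b_{w,m}(x)=\mathbb E\big[\{\pi(x\mid Z_0,Z_2)w(x,V)-1\}\{f(x,Z_0,Z_1)-m(x,V)\}\big].\tag{2}$$

A *critic* is a triple $k=(\Gamma,\sigma,g)$. Here $\Gamma\in\mathscr G$, the function $\sigma:\mathscr X\to[-1,1]$ guesses the sign of the bias, and $g:\mathscr X\times\mathbb R^d\to[-1,2]$ guesses $f_0$. The critic answers a forecast with the test function
$$D_k(x,v)=w(x,v)-\mathbb E_\Gamma\Big[\mathbb E_\Gamma\{w(x,V)+\sigma(x)m(x,V)\mid Z_0,Z_2\}-\sigma(x)g(x,Z_0)\,\Big|\,V=v\Big].\tag{3}$$
The value $x$ is held fixed. We fix regular conditional distributions for each $\Gamma$, so that (3) is defined for every $v$. For an invertible decoder, the double expectation encodes $v$, redraws $(Z_1,Z_3)$, decodes, and averages.

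The critic's payoff on an observation is
$$T_k=\big[w(X,V)+\sigma(X)\{Y-m(X,V)\}\big]D_k(X,V)-\int D_k(x,V)\,\nu(dx)-\tfrac12D_k(X,V)^2.\tag{4}$$
We also include an idle critic $k=0$, with $D_0=0$, $\sigma_0=0$ and $T_0=0$.

### 2.3 Model training

Start from any fixed forecast $(w_1,m_1)$ and from the weights $q_1$ on critics given in Section 2.4. Constant forecasts are allowed, as are estimates from independent data. Put $\eta=1/(56B^2)$.

For $t=1,\dots,n$, compute $D_{k,t}$ from $(w_t,m_t)$, evaluate $T_{k,t}$ on $O_t$, and update
$$\left\{\begin{aligned}
q_{t+1}(k)&\propto q_t(k)(1+\eta T_{k,t}),\\
w_{t+1}&=\mathrm{clip}_{[1/B,B]}\Big(w_t-\tfrac12\sum_kq_t(k)D_{k,t}\Big),\\
m_{t+1}&=\mathrm{clip}_{[0,1]}\Big(m_t+\tfrac12\sum_kq_t(k)\sigma_kD_{k,t}\Big).
\end{aligned}\right.\tag{5}$$
Let $\bar\psi(\phi;O)=n^{-1}\sum_{t=1}^n\psi(\phi;w_t,m_t;O)$. The estimator evaluates this averaged score on the second half of the sample:
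$$\hat\mu(x)=\sum_{j=1}^K\phi_j(x)\,\frac1n\sum_{i=n+1}^{2n}\bar\psi(\phi_j;O_i).\tag{6}$$

### 2.4 Model architecture

It remains to choose the basis $\phi_j$ and a finite family of critics.

**Basis and signs.** For continuous treatments, divide $[0,1]$ into $J=\lceil n^{1/(2s+1)}\rceil$ equal intervals. Let $\phi_1,\dots,\phi_K$ be the Legendre polynomials of degree below $\lceil s\rceil$ on these intervals, normalized in $L^2(\nu)$. For binary treatments, take $J=K=2$ and the two normalized indicators. Set
$$\Sigma=\Big\{c_sJ^{-1/2}\sum_{j=1}^K\pm\phi_j\Big\},\qquad c_s=(2\lceil s\rceil^3)^{-1/2}.$$
This set has $2^K$ elements, all bounded by one.

**Guesses for $f_0$.** Write $L^1$ and $L^2$ for the spaces under $\nu\otimes N(0,I_d)$. Put
$$\rho=(d+\iota)/s,\qquad\delta_l=2^{-l}n^{-1/(2+\rho)},\qquad p_l=2^{-l(1+\rho/2)},$$
and let $\bar l$ be the first integer with $\delta_{\bar l}\le n^{-1/\rho}$. Let $\mathscr N_l$ be a smallest set of $[0,1]$-valued functions that covers the possible $f_0$ within $L^2$ distance $\delta_l$.

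Define a distribution $\varpi$ on functions $g$ as follows. Draw $l$ uniformly from $\{0,\dots,\bar l\}$ and $u_0$ uniformly from $\mathscr N_0$. If $l=0$, set $g=u_0$. Otherwise draw $u\in\mathscr N_l$ and $u'\in\mathscr N_{l-1}$ uniformly, and set
$$g=u_0+\mathrm{clip}_{[-1,1]}\{(u-u')/p_l\}.\tag{7}$$

**Initial weights.** Set $q_1(0)=1-1/n$ and $q_1(\Gamma,\sigma,g)=\varpi(g)/(nM2^K)$ for $\Gamma\in\mathscr G$, $\sigma\in\Sigma$ and $g$ in the support of $\varpi$.

## 3 Theoretical Analysis

Section 3.1 fixes notation. Section 3.2 bounds the risk, Section 3.3 gives confidence intervals, and Section 3.4 proves optimality. All proofs are in Appendix A.

### 3.1 Problem Setup and Notation

The positive constants $c,C$ depend only on $(s,d,L,B)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm under the observational law of a fresh copy of $(X,Z,V)$. The errors of a forecast are
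$$\alpha=w-1/\pi,\qquad\beta=f-m .$$
By (2), $\int\sigma b_{w,m}\,d\nu=\langle\sigma\alpha,\beta\rangle$. We write $e_t=\|\alpha_t\|^2+\|\beta_t\|^2$ for the squared error at step $t$. The *advantage* of a critic is
$$A_k(w,m)=\langle\alpha+\sigma_k\beta,D_k\rangle-\|D_k\|^2 .$$

The randomized-trial rate is $r_n=n^{-s/(2s+\iota)}$, which equals $n^{-1/2}$ for binary treatments. We also need
$$\zeta_n=\begin{cases}n^{-2s/(2s+d+\iota)},&2s>d+\iota,\\ n^{-1/2}\log n,&2s=d+\iota,\\ n^{-s/(d+\iota)},&2s<d+\iota.\end{cases}$$
For both types of treatment, $\zeta_n=o(r_n)$ when $s>d/2$.

### 3.2 Risk bound

The main idea is visible from the projection $\Pi=\mathbb E(\cdot\mid X,Z_0,Z_2)$. It fixes $1/\pi$ and, by independence of the blocks, maps $f$ to $f_0$. Hence
$$(I-\Pi)\alpha=w-\Pi w,\qquad\Pi\beta=f_0-\Pi m.\tag{8}$$
Both functions are determined by the forecast, the generator and $f_0$. In the decomposition
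$$\langle\alpha,\beta\rangle=\langle\Pi\alpha,\Pi\beta\rangle+\langle(I-\Pi)\alpha,(I-\Pi)\beta\rangle,$$
each product therefore has one factor that a critic can compute. The other factor enters linearly and can be tested on data.

**Lemma 3.1 (a generator witnesses the bias).** *Suppose Assumptions 1 and 2 hold, and let $\Gamma$ attain the minimum in (1). For every forecast, every $\sigma$ with $|\sigma|\le1$, and every finitely supported distribution $\lambda$ on $[-1,2]$-valued functions $g$,*
$$\int\sigma b_{w,m}\,d\nu\le\mathbb E_\lambda A_{(\Gamma,\sigma,g)}(w,m)+C\big\{\|\mathbb E_\lambda g-f_0\|_{L^1}+\mathbb E_\lambda\|g-f_0\|_{L^2}^2+\varepsilon\big\}.$$

Next, no critic keeps an advantage during training. The bound has no $\sqrt n$ term, which is why the price of the generator will be $(\log M)/n$ rather than its square root.

**Lemma 3.2 (training).** *Under Assumptions 1 and 2, there is a random variable $\Xi$ with $\mathbb E\Xi\le2B^2$ such that, simultaneously for all critics,*
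$$\sum_{t=1}^nA_k(w_t,m_t)\le\frac2\eta\log\frac1{q_1(k)}+\Xi .$$
*Moreover, $\mathbb Ee_t\le e_1+2/(\eta n)$ for all $t\le n$.*

**Lemma 3.3 (approximation).** *Under Assumption 3, there is a distribution $\lambda$ on the support of $\varpi$, not depending on the data, with*
$$\|\mathbb E_\lambda g-f_0\|_{L^1}+\mathbb E_\lambda\|g-f_0\|_{L^2}^2+\frac1n\mathbb E_\lambda\log\frac1{\varpi(g)}\le C\zeta_n .$$

**Theorem 3.4 (risk bound).** *Under Assumptions 1–3, for every class $\mathscr G$ of $M$ generators,*
$$\mathbb E\|\hat\mu-\mu\|_{L^1}\le C\Big[r_n+\min\Big\{\frac{\log M}n+\zeta_n+\varepsilon,\ e_1\Big\}\Big].$$
*In particular, if $s>d/2$, the risk is at most $C\{r_n+(\log M)/n\}$ uniformly over $\mathscr P(\mathscr G)$.*

No faithfulness, signal-strength or latent identifiability condition is needed. The second entry of the minimum shows that a badly chosen class $\mathscr G$ does not spoil accurate initial estimates.

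### 3.3 Normality analysis

For binary treatments let $\theta=\mu(1)-\mu(0)$ and $\phi_*(x)=2(2x-1)$. Then $\hat\theta=\hat\mu(1)-\hat\mu(0)$ is the mean of $\bar\psi(\phi_*;O_i)$ over $n<i\le2n$. Let $\hat v$ be the sample variance of these scores.

**Theorem 3.5 (asymptotic normality).** *Fix $(s,d,L,B)$ with $s>d/2$, and fix $v_0>0$. Consider any sequence of classes and laws satisfying Assumptions 1–3 with*
$$\log M=o(\sqrt n),\qquad\varepsilon=o(n^{-1/2}),\qquad\mathbb E\,\mathrm{var}(Y\mid X,V)\ge v_0 .$$
*Then $\sqrt{n/\hat v}\,(\hat\theta-\theta)$ converges in distribution to $N(0,1)$.*

Since the sequence is arbitrary, the coverage of the Wald interval is asymptotically exact, uniformly under these conditions. The number of covariates may grow at any rate.

### 3.4 Optimality analysis

**Theorem 3.6 (lower bound).** *For every $s>0$ and $M\ge2$, there is a class $\mathscr G$ of at most $M$ orthogonal linear decoders such that*
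$$\inf_{\tilde\mu}\sup_{\mathscr P(\mathscr G)}\mathbb E\|\tilde\mu-\mu\|_{L^1}\ge c\Big\{r_n+n^{-2s/(2s+d+2\iota)}+\min\Big(1,\frac{\log M}n\Big)\Big\}.$$
*The first two terms remain when the decoder is known.*

Combining the two bounds, and using $\tilde\mu=1/2$ when $\log M>n$, gives the main result.

**Corollary 3.7 (minimax rate).** *If $s>d/2$, then for all $n,M\ge2$,*
$$\sup_{p}\ \sup_{|\mathscr G|\le M}\ \inf_{\tilde\mu}\ \sup_{\mathscr P(\mathscr G)}\mathbb E\|\tilde\mu-\mu\|_{L^1}\ \asymp\ r_n+\min\Big(1,\frac{\log M}n\Big).$$

Thus the randomized-trial rate can be guaranteed exactly when $\log M=O(nr_n)$. If $s<d/2$, the second term of Theorem 3.6 is polynomially larger than $r_n$. The trial rate is then unattainable even with $Z_0$ observed, so not knowing the confounder leaves the smoothness threshold unchanged.

## 4 Examples

### 4.1 Neural decoders

For a continuous class of decoders, we add a little noise to the covariates and discretize the class.

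**Corollary 4.1.** *Suppose Assumptions 1–3 hold with $s>d/2$. Let $V=G(Z)$, where $G$ is a fully connected ReLU or leaky-ReLU network of known architecture. Let it have depth $H$ and $W\ge2$ unknown parameters, each of absolute value at most $W$. Suppose that $\pi=\bar\pi(X,V)$ and $f=\bar f(X,V)$, where $\bar\pi,\bar f$ are $\Lambda$-Lipschitz in $v\in\mathbb R^p$ for a known $\Lambda\ge1$. Then there is an estimator with*
$$\mathbb E\|\hat\mu-\mu\|_{L^1}\le C\Big\{r_n+\frac{WH\log(n\Lambda W)}n\Big\}.$$
*For binary treatments, Theorem 3.5 applies if $WH\log(n\Lambda W)=o(\sqrt n)$ and its variance condition holds.*

The decoder need not be invertible, and $V$ need not have a density. The Lipschitz constant enters only through its logarithm, so it may be any power of $n$.

### 4.2 What cannot be learned

The last result shows that Theorem 3.4 cannot be explained by estimation of the nuisance functions, or by the small number of candidate representations.

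**Theorem 4.2.** *Let $d=1$. There is $c>0$ such that, for every $n$, the following hold when $Z_1$ and $Z_2$ have sufficiently large dimension $\kappa$.*

*(a) Suppose the decoder is known to be the identity. Under Assumptions 1–4, every estimator of $f$, and every estimator of $\pi$, has worst-case mean integrated squared error at least $c$.*

*(b) Write $V=(U,U')$ with $U,U'\in\mathbb R^{2\kappa+1}$. Consider the laws satisfying Assumptions 1–3 in which $V$ is an unknown invertible linear function of $Z$, each of $U$ and $U'$ is standard Gaussian, and $(Z_0,Z_1,Z_2)$ equals either $U$ or $U'$. Every estimator of $\mu$ has worst-case $L^1$ risk at least $c$ over these laws.*

In part (b) there are only two candidate encoders. Both are coordinate projections, and both match the Gaussian latent law exactly. Even so, the data cannot distinguish a confounder from a collider. With two candidate *decoders* and $s>1/2$, Theorem 3.4 gives the randomized-trial rate.

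## 5 Conclusion

In the latent block model of CausalEGM, causal effects can be estimated at the rate of a randomized trial although neither the treatment mechanism nor the outcome mechanism can be learned. The sharp worst-case price of an unknown generator is $(\log M)/n$. The generator makes this possible because it can redraw some latent blocks while holding the others fixed.

Two directions remain open. First, our guarantees are statistical. The estimator sums over a large family of critics and uses nested conditional expectations. We do not claim that it runs in polynomial time, or that the original CausalEGM training objective attains the same rates. Second, our bounds do not match for $s<d/2$, and they differ by a logarithm for binary treatments at $s=d/2$.

## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 3.1

*Step 1: reduction to the true generator.* From (3), $|D_k|\le B+2\le2B$. Replace the law of $(Z,V)$ by $\Gamma$, keeping $\pi$ and $f$. This moves the law of $(X,Z,V)$ by at most $\varepsilon$ in total variation. The bias $\langle\sigma\alpha,\beta\rangle$, the advantages, and the expectations in (1) are integrals of functions bounded by $C$, so each changes by at most $C\varepsilon$. We may therefore assume that $(Z,V)\sim\Gamma$. If the block dimensions differ, we take the distance in (1) to be one, and the lemma is trivial.

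*Step 2: an exact identity.* Given $(Z_0,Z_2)$, the treatment is independent of $(Z_1,Z_3,V)$. Thus $\Pi$ acts as $\mathbb E_\Gamma(\cdot\mid Z_0,Z_2)$ at fixed $x$, and (8) holds. Put
$$R=\alpha+\sigma\beta,\qquad D^*=(I-\Pi)\alpha+\sigma\Pi\beta .$$
Then $R-D^*=\Pi\alpha+\sigma(I-\Pi)\beta$. The orthogonal projection $\Pi$ commutes with multiplication by $\sigma(X)$, so
$$\langle R-D^*,D^*\rangle=\langle\sigma\Pi\alpha,\Pi\beta\rangle+\langle\sigma(I-\Pi)\alpha,(I-\Pi)\beta\rangle=\langle\sigma\alpha,\beta\rangle .$$

Let $D^\circ=w-\Pi w+\sigma(g-\Pi m)$. By (8), $D^\circ=D^*+\sigma(g-f_0)$. Expanding,
$$\langle R-D^\circ,D^\circ\rangle=\langle\sigma\alpha,\beta\rangle+\langle R-2D^*,\sigma(g-f_0)\rangle-\|\sigma(g-f_0)\|^2 .$$
The function $R-2D^*$ is bounded and does not depend on $g$. Averaging over $\lambda$ and using $\pi\le B$ gives
$$\langle\sigma\alpha,\beta\rangle\le\mathbb E_\lambda\langle R-D^\circ,D^\circ\rangle+C\|\mathbb E_\lambda g-f_0\|_{L^1}+B\,\mathbb E_\lambda\|g-f_0\|_{L^2}^2.\tag{9}$$

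*Step 3: passing to observed variables.* Let $\bar{\mathbb E}$ denote expectation when $X\sim\nu$ is independent of $(Z,V)$. Then $\mathbb Eh=\bar{\mathbb E}(\pi h)$ for bounded $h(X,Z,V)$, and (3) says that $D_k=\bar{\mathbb E}(D^\circ\mid X,V)$.

Take any $\bar\pi,\bar f$ as in (1), and let $\varepsilon'$ be their expected error there. The function $\pi R=\pi w-1+\sigma\pi(f-m)$ is within $C\varepsilon'$ of $\bar\pi w-1+\sigma\bar\pi(\bar f-m)$ in $\bar{\mathbb E}$-mean. The latter is a function of $(X,V)$. Hence
$$|\langle R,D_k-D^\circ\rangle|\le C\varepsilon'.$$
By conditional Jensen,
$$\|D_k\|^2\le\bar{\mathbb E}(\bar\pi D_k^2)+C\varepsilon'\le\bar{\mathbb E}\{\bar\pi(D^\circ)^2\}+C\varepsilon'\le\|D^\circ\|^2+2C\varepsilon'.$$
Taking the infimum over $\bar\pi,\bar f$ yields $\langle R-D^\circ,D^\circ\rangle\le A_k(w,m)+C\varepsilon$. Substituting in (9) completes the proof. ∎

### Proof of Lemma 3.2

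Let $\mathbb E_t$ denote expectation given $O_1,\dots,O_{t-1}$. These observations determine $q_t,w_t,m_t$. Put
$$a_{k,t}=\langle\alpha_t+\sigma_k\beta_t,D_{k,t}\rangle,\qquad d_{k,t}=\|D_{k,t}\|^2,\qquad\bar T_t=\sum_kq_t(k)T_{k,t}.$$
Since $\mathbb E\int D(x,V)\nu(dx)=\mathbb E\{D(X,V)/\pi\}$ for bounded $D$, (4) gives
$$\mathbb E_tT_{k,t}=a_{k,t}-d_{k,t}/2 .$$
Also $|T_{k,t}|\le(2B+1)|D_{k,t}(X_t,V_t)|+\int|D_{k,t}(x,V_t)|\,\nu(dx)$. As $B\ge2$,
$$|T_{k,t}|\le6B^2,\qquad\mathbb E_tT_{k,t}^2\le\{2(2B+1)^2+2B\}d_{k,t}\le14B^2d_{k,t}.\tag{10}$$
In particular $\eta|T_{k,t}|<1/2$, so the weights stay positive.

*The forecasts.* Clipping cannot increase the pointwise distance to $1/\pi$ or to $f$. Expanding the squares and applying Jensen's inequality,
$$\begin{aligned}e_{t+1}&\le\Big\|\alpha_t-\tfrac12\sum_kq_t(k)D_{k,t}\Big\|^2+\Big\|\beta_t-\tfrac12\sum_kq_t(k)\sigma_kD_{k,t}\Big\|^2\\&\le e_t-\sum_kq_t(k)(a_{k,t}-d_{k,t}/2)=e_t-\mathbb E_t\bar T_t.\end{aligned}\tag{11}$$
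Consequently $\mathbb E\sum_{t\le n}\bar T_t\le e_1\le2B^2$.

*The weights.* By (5),
$$q_{t+1}(k)=q_1(k)\prod_{i\le t}\frac{1+\eta T_{k,i}}{1+\eta\bar T_i}\le1.$$
Using $\log(1+y)\le y$,
$$\sum_{i\le t}\log(1+\eta T_{k,i})\le\log\frac1{q_1(k)}+\eta\sum_{i\le t}\bar T_i.\tag{12}$$

*From payoffs to advantages.* For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. By (10) and the choice of $\eta$,
$$\mathbb E_t(1+\eta T_{k,t})^{-1}\le1-\eta(a_{k,t}-d_{k,t}/2)+\eta d_{k,t}/2\le\exp\{-\eta A_k(w_t,m_t)\}.$$
Hence
$$N_k=\prod_{t\le n}\frac{\exp\{\eta A_k(w_t,m_t)\}}{1+\eta T_{k,t}}$$
has mean at most one, and so does $N=\sum_kq_1(k)N_k$. For every $k$ we have $N_k\le N/q_1(k)$. Taking logarithms and using (12) proves the first claim with
$$\Xi=\eta^{-1}\log N+\sum_{t\le n}\bar T_t.$$
Indeed $\mathbb E\log N\le0$, so $\mathbb E\Xi\le2B^2$.

Finally, (12) for the idle critic gives $\sum_{i\le t}\bar T_i\ge-2/(\eta n)$. Summing (11) and taking expectations proves the second claim. ∎

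### Proof of Lemma 3.3

On a unit cube, the Hölder ball has sup-norm entropy at most $C\delta^{-\rho}$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Partition $\mathbb R^d$ into unit cubes with Gaussian masses $\gamma_i$. On the product of $\mathscr X$ with cube $i$, use a net of radius $\delta\gamma_i^{-1/4}$. The combined net has $L^2$ radius at most $\delta(\sum_i\gamma_i^{1/2})^{1/2}$ and log-cardinality at most $C\delta^{-\rho}\sum_i\gamma_i^{\rho/4}$. Both series converge, so $\log|\mathscr N_l|\le C\delta_l^{-\rho}$.

Let $u_l\in\mathscr N_l$ be nearest to $f_0$, and put $\Delta_l=u_l-u_{l-1}$. Then $\|\Delta_l\|_{L^2}\le3\delta_l$. For $1\le l\le\bar l$, let $\lambda$ give mass $p_l$ to $u_0+\mathrm{clip}_{[-1,1]}(\Delta_l/p_l)$. Give the remaining mass to $u_0$; it is positive because $\sum_{l\ge1}p_l<1$.

Since $|y-p\,\mathrm{clip}_{[-1,1]}(y/p)|\le y^2/p$ and $u_0+\sum_l\Delta_l=u_{\bar l}$,
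$$\left\{\begin{aligned}
\|\mathbb E_\lambda g-f_0\|_{L^1}&\le\delta_{\bar l}+9\sum_{l=1}^{\bar l}\delta_l^2/p_l,\\
\mathbb E_\lambda\|g-f_0\|_{L^2}^2&\le2\delta_0^2+18\sum_{l=1}^{\bar l}\delta_l^2/p_l,\\
\mathbb E_\lambda\log\{1/\varpi(g)\}&\le\log(\bar l+1)+C\delta_0^{-\rho}+C\sum_{l=1}^{\bar l}p_l\delta_l^{-\rho}.
\end{aligned}\right.$$
By construction, $\delta_0^{-\rho}/n=\delta_0^2$ and
$$\delta_l^2/p_l=p_l\delta_l^{-\rho}/n=\delta_0^2\,2^{l(\rho/2-1)}.$$
Moreover $2^{\bar l}\asymp n^{2/\{\rho(2+\rho)\}}$. The sum over $l$ is therefore of order $n^{-2/(2+\rho)}$, $n^{-1/2}\log n$ or $n^{-1/\rho}$, according as $\rho<2$, $\rho=2$ or $\rho>2$. This is $\zeta_n$. The terms $\delta_{\bar l}$, $\delta_0^2$ and $n^{-1}\log(\bar l+1)$ are also $O(\zeta_n)$. ∎

### Proof of Theorem 3.4

Let $\bar b=n^{-1}\sum_{t\le n}b_{w_t,m_t}$. Apply Lemma 3.1 at each step, with the distribution $\lambda$ of Lemma 3.3. Neither $\Gamma$ nor $\lambda$ depends on $t$, so we can sum over $t$ and apply Lemma 3.2 to each critic. Simultaneously for all $\sigma\in\Sigma$,
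$$\int\sigma\bar b\,d\nu\le\frac2{\eta n}\mathbb E_\lambda\log\frac{nM2^K}{\varpi(g)}+\frac\Xi n+C(\zeta_n+\varepsilon).$$
Separately, $\|b_{w_t,m_t}\|_{L^1}\le\|\alpha_t\|\|\beta_t\|\le e_t/2$. Hence $\mathbb E\|\bar b\|_{L^1}\le e_1/2+C/n$ by Lemma 3.2.

Let $S$ be the orthogonal projection onto the span of the $\phi_j$. Since $\|\phi_j\|_{L^1}\le J^{-1/2}$,
$$\|S\bar b\|_{L^1}\le J^{-1/2}\sum_j\Big|\int\phi_j\bar b\,d\nu\Big|=c_s^{-1}\max_{\sigma\in\Sigma}\int\sigma\bar b\,d\nu\le c_s^{-1}\|\bar b\|_{L^1}.$$
As $(\log n)/n\le C\zeta_n$, we obtain
$$\mathbb E\|S\bar b\|_{L^1}\le C\Big[\frac Kn+\min\Big\{\frac{\log M}n+\zeta_n+\varepsilon,\ e_1\Big\}\Big].\tag{13}$$

Given the first half of the sample, $\hat\mu$ has mean $S\mu+S\bar b$. Bessel's inequality and overlap give $\sum_j\mathbb E\bar\psi(\phi_j;O)^2\le2+2B^3K$. The expected $L^2$ distance of $\hat\mu$ from its conditional mean is thus at most $C\sqrt{K/n}\le Cr_n$.

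Finally, $S\mu=\mu$ for binary treatments. For continuous treatments, $\mu=\mathbb Ef_0(\cdot,Z_0)$ is $s$-Hölder, so Taylor's theorem gives $\|\mu-S\mu\|_{L^2}\le CJ^{-s}\le Cr_n$. Adding the three errors proves the theorem. ∎

### Proof of Theorem 3.5

Given the first half of the sample, the scores $\bar\psi(\phi_*;O_i)$ are independent, identically distributed and bounded by $C$. Their mean is $\theta+\bar b(1)-\bar b(0)$, which is $\theta+o_P(n^{-1/2})$ by (13).

Each score is affine in $Y_i$ given $(X_i,V_i)$, with slope of absolute value at least $2/B$. Its conditional variance $v$ is therefore at least $4v_0/B^2$. The Berry–Esseen theorem, applied conditionally, gives a normal approximation with error $O(n^{-1/2})$. Boundedness gives $\hat v-v=O_P(n^{-1/2})$. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 3.6

Let $\kappa=\lfloor\log_2M\rfloor$ and $p=\kappa+d+2$. For each $u\in\{\pm\kappa^{-1/2}\}^\kappa\times\{0\}^{d+2}$, choose an orthogonal matrix $G_u$ with first column $u$. These decoders form $\mathscr G$. Under each of them $V\sim N(0,I_p)$, and the first coordinate of $Z_0$ is $u^\top V$. All outcomes below are Bernoulli. It suffices to prove the three terms separately.

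*The term $(\log M)/n$.* Put $a(x)=2x-1$ and $b(z)=(\cos z-e^{-1/2})/2$. The function $b$ is even and has standard Gaussian mean zero. Let $v_b>0$ be its variance, and let $\delta^2=c_0\min(1,\kappa/n)$ for a small constant $c_0$. Consider
$$\begin{aligned}P_u:&\quad\pi=1+\delta a(x)b(u^\top V),&&f=\tfrac12+\delta b(u^\top V),\\ P_0:&\quad\pi=1,&&f=\tfrac12+\delta^2v_ba(x).\end{aligned}$$
These laws belong to $\mathscr P(\mathscr G)$ and give the same distribution to $(X,Y)$. The dose-response functions of $P_u$ and $P_0$ are at $L^1$ distance at least $\delta^2v_b/2$.

Write $dP_u/dP_0=1+\ell(X,Y,u^\top V)$. Then $|\ell|\le C\delta$. For each $(x,y)$, the function $\ell(x,y,\cdot)$ is even and has Gaussian mean zero, so its Hermite expansion contains only even degrees $j\ge2$. Normalized Hermite polynomials of degree $j$ in $u^\top V$ and $u'^\top V$ have covariance $(u^\top u')^j$, and different degrees are uncorrelated. Since $V$ is independent of $(X,Y)$ under $P_0$,
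$$0\le\mathbb E_{P_0}\{\ell(X,Y,u^\top V)\,\ell(X,Y,u'^\top V)\}\le C\delta^2(u^\top u')^2 .$$

For independent uniform $u,u'$, the variable $\sqrt\kappa\,u^\top u'$ is a normalized Rademacher sum. Hence $\mathbb E\exp\{t\kappa(u^\top u')^2/2\}\le(1-t)^{-1/2}$ for $0\le t<1$. It follows that
$$1+\chi^2(\mathbb E_uP_u^{2n},P_0^{2n})\le\mathbb E\exp\{2Cn\delta^2(u^\top u')^2\}\le(1-4Cc_0)^{-1/2}.$$
For small $c_0$, the total variation distance is at most $1/2$. Le Cam's two-point argument gives risk at least $c\delta^2$.

*Setup for the other two terms.* Fix one decoder, so that $Z$ is observed. Let $1/h$ be a positive integer, and put $\delta=c_0h^s$.

If $\iota=1$, divide $[0,1]$ into windows of length $h$. Let $a_l$ be the copy on window $l$ of a fixed nonzero smooth function that has compact support in $(0,1)$, integral zero and absolute value at most one. If $\iota=0$, use the single window $\mathscr X$ and $a_1(x)=2x-1$.

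We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Suppose that sample laws, possibly mixtures, are indexed by bits $\omega_l$, one for each window. Suppose that $\mu$ on window $l$ is determined by $\omega_l$, and that its two versions are at $L^1$ distance at least $c\delta h^\iota$. If changing one bit has Kullback–Leibler divergence at most $1/2$, then the minimax risk is at least a constant multiple of $\delta$.

*The term $r_n$.* Take $\pi=1$ and $f=\frac12+\delta\sum_l\omega_la_l(x)^2$. Changing one bit has divergence at most $Cn\delta^2h^\iota$. Choose $1/h=\lceil n^{1/(2s+\iota)}\rceil$ and $c_0$ small.

*The term $n^{-2s/(2s+d+2\iota)}$.* Divide $(0,1)^d$ into cubes $C_i$ of side $h$. On each cube place a copy $b_i$ of a fixed nonzero smooth bump bounded by one. Extend $b_i$ to an odd function supported on $C_i\cup(-C_i)$. Then $\mathbb Eb_i(Z_0)=0$ and $\sum_i\mathbb Eb_i(Z_0)^2\ge c$.

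Put $u_{li}(x,z_0)=a_l(x)b_i(z_0)$. With independent uniform signs $\lambda_{li}$, define
$$\pi=1+\tfrac12\sum_{l,i}\lambda_{li}u_{li},\qquad f=\tfrac12+\delta\sum_{l,i}\Big\{\omega_l\lambda_{li}u_{li}+(1-\omega_l)\frac{u_{li}^2}2\Big\}.$$
The $u_{li}$ have disjoint supports, so Assumptions 1–4 hold for small $c_0$, and $f\in[1/4,3/4]$. The curve
$$\mu(x)=\tfrac12+\tfrac\delta2\sum_l(1-\omega_l)a_l(x)^2\sum_i\mathbb Eb_i(Z_0)^2$$
does not depend on the signs and has the required separation.

Mix over the signs. The law of $(X_t,Z_t)_{t\le2n}$ does not depend on $\omega$. Given these variables the signs remain independent, because the likelihood factorizes over the cells $(l,i)$. The outcome vectors in different cells are therefore conditionally independent.

Now change $\omega_l$, and let $N_{li}$ count the observations in cell $(l,i)$.

- If $N_{li}=1$, the posterior mean of $\lambda_{li}$ is $u_{li}/2$, evaluated at that observation. The outcome has mean $\frac12+\delta u_{li}^2/2$ under both values of the bit, so the divergence is zero.
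- If $N_{li}\ge2$, convexity of the divergence bounds it by $CN_{li}\delta^2$.

Each cell has probability at most $Ch^{d+\iota}$, so
$$\mathbb E\big(N_{li}1_{\{N_{li}\ge2\}}\big)\le\mathbb E\{N_{li}(N_{li}-1)\}\le Cn^2h^{2d+2\iota}.$$
Summing over the $h^{-d}$ cells of the window gives divergence at most $C\delta^2n^2h^{d+2\iota}$. Choose $1/h=\lceil n^{2/(2s+d+2\iota)}\rceil$ and $c_0$ small. ∎

### Proof of Corollary 4.1

Replace $V$ by $\tilde V=V+\tau\xi$, where $\xi\sim N(0,I_p)$ is independent and $\tau=1/(n\Lambda\sqrt p)$. Assumptions 1–3 still hold, and $\mu$ is unchanged. By the Lipschitz condition, the second term of (1) is at most $2\Lambda\tau\sqrt p=2/n$.

Each weight matrix has operator norm at most $W^{3/2}$, and the input and output dimensions are at most $W$. Changing the parameter vector $\vartheta$ one layer at a time gives
$$\mathbb E|G_\vartheta(Z)-G_{\vartheta'}(Z)|\le W^{CH}\|\vartheta-\vartheta'\|_\infty .$$
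A grid of parameters with $\log M\le CWH\log(n\Lambda W)$ therefore contains a network $G'$ with $\mathbb E|G(Z)-G'(Z)|\le\tau/n$.

Let $\mathscr G$ consist of the laws of $(Z,G'(Z)+\tau\xi)$, as $G'$ ranges over the grid. Gaussian laws with covariance $\tau^2I$ and means $y,y'$ are within $|y-y'|/\tau$ in total variation. The first term of (1) is thus at most $1/n$. Apply Theorems 3.4 and 3.5 with $\varepsilon\le3/n$. Adding noise cannot decrease $\mathbb E\,\mathrm{var}(Y\mid X,V)$, so the variance condition is preserved. ∎

### Proof of Theorem 4.2

Outcomes are Bernoulli, and $a(x)=2x-1$.

(a) For $j\le\kappa$, let $P_j$ have
$$\pi_j=1+\tfrac14a(x)\sin Z_{2,j},\qquad f_j=\tfrac12+\tfrac14\sin Z_{1,j}.$$
Here $f_0=1/2$. Let $P_0$ have $\pi=1$ and $f=1/2$. The likelihood ratio of the sample under $P_j$ against $P_0$ is at most $4^n$.

The functions $h_j=f_j-1/2$ are orthogonal in $L^2(\nu\otimes N(0,I))$ and have a common norm $c_1>0$. In this part, inner products refer to that space; by overlap, its norm is equivalent to the observational one. After clipping, any estimator $\hat h$ is bounded, so Bessel's inequality gives
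$$\frac1\kappa\sum_j\mathbb E_{P_j}\langle\hat h,h_j\rangle^2\le\frac{4^n}\kappa\,\mathbb E_{P_0}\sum_j\langle\hat h,h_j\rangle^2\le\frac{C4^n}\kappa .$$
Since $\|\hat h-h_j\|^2\ge c_1^2-2\langle\hat h,h_j\rangle$, the average risk is at least $c_1^2/2$ for large $\kappa$. The same argument applies to $h_j=\pi_j-1$.

(b) Write $U=(U_0,U_1,U_2)$, and similarly for $U'$. Fix a small $\delta>0$.

*Collider laws.* For unit vectors $u_1,u_2\in\mathbb R^\kappa$, let $S_j=u_j^\top U_j$. Take $(Z_0,Z_1,Z_2)=U$, $Z_3=(\xi,U_1',U_2')$ and
$$U_0'=(S_1+S_2+\xi)/\sqrt3,\qquad\pi=1+\delta a(x)\sin S_2,\qquad f=\tfrac12+\delta\sin S_1 .$$
These laws belong to the stated class, and $\mu=1/2$.

*A confounder law.* Given $U_0'=z$, the variables $S_1,S_2$ are Gaussian with means $z/\sqrt3$, variances $2/3$ and covariance $-1/3$. Their sines have conditional mean and covariance
$$k_1(z)=e^{-1/3}\sin(z/\sqrt3),\qquad k_2(z)=\tfrac12\{e^{-1}-e^{-1/3}\cos(2z/\sqrt3)\}-k_1(z)^2 .$$
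Define $P'$ by taking $(Z_0,Z_1,Z_2)=U'$, $Z_3=U$ and
$$\pi'=1+\delta a(x)k_1(z_0),\qquad f'=\tfrac12+\delta k_1(z_0)+\frac{\delta^2a(x)k_2(z_0)}{1+\delta a(x)k_1(z_0)} .$$
For small $\delta$, this law is in the class. By Bayes' formula, $(U_0',X,Y)$ has the same distribution under $P'$ as under every collider law.

Since $\mathbb Ek_1(Z_0)=0$ and $\mathbb Ek_2(Z_0)=-\mathbb Ek_1(Z_0)^2<0$, the dose-response function of $P'$ is
$$\mu'(x)=\tfrac12-\delta^2a(x)\,\mathbb Ek_1(Z_0)^2+O(\delta^3).$$
Thus $\|\mu'-\mu\|_{L^1}$ is a positive constant, independent of $n$ and $\kappa$.

*Indistinguishability.* Draw $u_1,u_2$ independently and uniformly from the sphere. Let $\mathbf U_j$ be the $2n\times\kappa$ matrix of observed values of $U_j$. By rotation invariance, given $\mathbf U_j$, the vector $\mathbf U_ju_j$ has the law of $(\mathbf U_j\mathbf U_j^\top/\kappa)^{1/2}$ applied to the first $2n$ coordinates of $\sqrt\kappa\,u_j$.

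As $\kappa\to\infty$ with $n$ fixed, these coordinates converge in total variation to $N(0,I_{2n})$ (Diaconis and Freedman, 1987). Also $\mathbf U_j\mathbf U_j^\top/\kappa\to I_{2n}$ in probability. At a total variation cost tending to zero, we may therefore replace all sample values of $S_1,S_2$ by independent standard Gaussians that are independent of all values of $U$.

The remaining observed variables depend on $U$ only through $S_1,S_2$. After the replacement, the sample has exactly the law $(P')^{2n}$. Le Cam's argument gives worst-case risk at least $\|\mu'-\mu\|_{L^1}/4$ for large $\kappa$. ∎
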